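# Any finite decreasing cycle–convergence curve is possible for restarted GMRES with an almost normal matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\kappa>1$ and a finite, strictly decreasing sequence of residual norms. We prove that, for large $m$, GMRES($m$) generates this sequence with a matrix whose eigenvalues lie in $1\le|z|\le\kappa$ and whose eigenvector condition number is at most $1+(\log m)^C\kappa^{-m}$. Unless the sequence is sublinear, this is optimal up to the logarithmic factor. For eigenvalues on the unit circle and two cycles with reduction factors $1>\rho_1>\rho_2$, the least excess of this condition number over one is $\exp(-(1+o(1))\sqrt{2m\log(1/\rho_1)})$.

## 1. Introduction

The restarted GMRES method of Saad and Schultz [8] is a standard solver for nonsingular systems
$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n .$$
Let $\mathcal P_m$ be the set of polynomials of degree at most $m$ with $p(0)=1$. The $k$-th cycle, denoted GMRES($A,m,r_{k-1}$), replaces the residual $r_{k-1}$ by the shortest vector $r_k=p(A)r_{k-1}$ with $p\in\mathcal P_m$. This vector is characterized by
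$$r_k\perp Ar_{k-1},\dots,A^mr_{k-1}.\tag{1.1}$$
We assume exact arithmetic and write $\langle x,y\rangle=y^Hx$, $\operatorname{cond}(V)=\|V\|\|V^{-1}\|$, and
$$\rho(A,r)=\min_{p\in\mathcal P_m}\frac{\|p(A)r\|}{\|r\|},\qquad \rho_k=\frac{\|r_k\|}{\|r_{k-1}\|}.$$

Vecharynski and Langou [12] proved that the cycle–convergence for a normal matrix is *sublinear*, that is, $\rho_k\le\rho_{k+1}$; see also Baker, Jessup and Kolev [1]. The last section of [12] suggests that almost normal matrices should converge almost sublinearly. It supports this with an inequality for $A=V\Lambda V^{-1}$ whose error term contains the unknown GMRES polynomial. Our purpose is to find how close to normal a matrix must be for such a statement to hold.

**Definition 1 (least departure from normality).** A *curve* is a sequence $f=(f_0,\dots,f_q)$ with $q\ge2$ and $f_0>\dots>f_q\ge0$. It is sublinear if $f_k/f_{k-1}$ is nondecreasing. For $\kappa\ge1$, let $\varepsilon_m(f,\kappa)$ be the infimum of $\operatorname{cond}(V)-1$ over all diagonalizable matrices $A=V\Lambda V^{-1}$, of any order, with eigenvalues in $1\le|z|\le\kappa$, for which some run of GMRES($m$) has $\|r_k\|=f_k$, $k=0,\dots,q$.

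Prescribed convergence has been studied extensively. Full GMRES can follow any nonincreasing sequence with any nonzero eigenvalues [4], and also with a unitary matrix [5]. For restarted GMRES, any curve is possible with any nonzero eigenvalues [13]. This result has been extended to the inner iterations [2] and to block methods [11]. These constructions for the restarted method give no bound on $\operatorname{cond}(V)$, and by [12] they cannot in general produce normal matrices. Perturbation bounds for a single GMRES run are given in [9].

We prove that, for every $\kappa>1$ and every curve that is not sublinear,
$$c\,\kappa^{-m}\le\varepsilon_m(f,\kappa)\le(\log m)^C\kappa^{-m}\qquad\text{for all large }m,\tag{1.2}$$
where $c>0$ and $C$ do not depend on $m$. The upper bound holds for sublinear curves too. Thus, up to logarithms, the departure from normality that first permits one speed-up already permits any fixed curve.

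For eigenvalues on the unit circle the threshold has a different order. If $q=2$ and $f_2/f_1<f_1/f_0$, then
$$\varepsilon_m(f,1)=\exp\Big(-(1+o(1))\sqrt{2m\log(f_0/f_1)}\Big),\qquad m\to\infty.\tag{1.3}$$
We also show that every nonsingular nonnormal matrix violates sublinearity for some $r_0$, provided that its minimal polynomial has degree greater than $m$.

The comparison of $A$ with $A^H$ is taken from [12], where it is credited to Zavorin [14]. As in [13], the matrices that give (1.2) are built from block triangular ones, with the roots of each GMRES polynomial as the eigenvalues of one diagonal block. The new step is to place these roots so that the eigenvectors become almost orthogonal.

Section 2 bounds the GMRES polynomial, and Section 3 deduces the lower bounds. The construction for (1.2) is in Section 4. Section 5 completes the proof of (1.3) and characterizes normality.

## 2. The GMRES polynomial, its reciprocal and the Szegő recurrence

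Given $\alpha_0,\dots,\alpha_{m-1}$ in the open unit disk, the Szegő recurrence is
$$\Phi_0=\Phi_0^*=1,\qquad \Phi_{j+1}=z\Phi_j-\bar\alpha_j\Phi_j^*,\qquad \Phi_{j+1}^*=\Phi_j^*-\alpha_jz\Phi_j.\tag{2.1}$$
We use two classical facts; see [10, Sections 1.5, 1.7 and 2.2] and [7].

**(S1)** Every $p\in\mathcal P_m$ without zeros in $|z|\le1$ equals $\Phi_m^*$ for some such $\alpha_j$, and
$$\frac1{2\pi}\int_0^{2\pi}|p(e^{i\phi})|^{-2}\,d\phi=\prod_j(1-|\alpha_j|^2)^{-1}.$$

**(S2)** For any such $\alpha_j$, the polynomial $z\Phi_m-\Phi_m^*$ has $m+1$ distinct zeros $\lambda_i$, all on the unit circle. There are weights $w_i>0$ with sum one such that $\Phi_m^*$ minimizes $\sum_iw_i|p(\lambda_i)|^2$ over $\mathcal P_m$. The minimum is $\prod_j(1-|\alpha_j|^2)$.

The following lemma makes (S1) applicable to matrices that are not unitary, or even normal.

**Lemma 2.** *Let $\|A^{-1}\|\le1$, and let GMRES($A,m,r$) produce $r_+=p(A)r\ne0$. Then the Taylor coefficients $\beta_j$ of $1/p$ at the origin satisfy*
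$$\sum_{j\ge0}|\beta_j|^2\le\|r\|^2/\|r_+\|^2 .$$

*Proof.* Put $s_0=1$ and $s_{j+1}(z)=(s_j(z)-s_j(0)p(z))/z$. This is long division of $1$ by $p$, so $s_j(0)=\beta_j$ and $\deg s_{j+1}\le m-1$. In the identity
$$s_j(A)r=\beta_jr_++As_{j+1}(A)r$$
the two terms on the right are orthogonal by (1.1). Since $\|Ax\|\ge\|x\|$ for all $x$,
$$\|s_j(A)r\|^2\ge|\beta_j|^2\|r_+\|^2+\|s_{j+1}(A)r\|^2 .$$
Summation over $j$ gives the claim. $\square$

For $p=\sum c_jz^j$ write $|p|_\kappa=\sum|c_j|\kappa^j$. For $\kappa\ge1$ and $0<\rho<1$, let
$$\Theta(\kappa,\rho)=\min\Big\{\exp\sqrt{2m\log(1/\rho)},\ \rho^{-2/(\kappa-1)}\Big\},$$
where the second entry is omitted if $\kappa=1$.

**Lemma 3.** *Let $\|A^{-1}\|\le1$, $\kappa\ge1$ and $\rho(A,r)<\rho<1$. Then some $p\in\mathcal P_m$ satisfies*
$$\|p(A)r\|\le\rho\|r\|,\qquad |p|_\kappa\le\kappa^m\,\Theta(\kappa,\rho).$$

*Proof.* Assume $\|r\|=1$, and let $U$ be the cyclic shift of order $m+1$. The quantity
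$$\rho(A\oplus U,\ r\oplus te_1)^2=\min_{p\in\mathcal P_m}\frac{\|p(A)r\|^2+t^2\sum|c_j|^2}{1+t^2}$$
is continuous in $t>0$. It tends to $\rho(A,r)^2$ as $t\to0$ and to $1$ as $t\to\infty$. Choose $t$ so that it equals $\rho^2$, and let $p$ be the minimizer. Since $c_0=1$, we have $\|p(A)r\|^2\le\rho^2(1+t^2)-t^2\le\rho^2$.

By Lemma 2 for $A\oplus U$, the Taylor coefficients of $1/p$ have square sum at most $\rho^{-2}$. In particular, $p$ has no zeros in $|z|\le1$. Now (S1) gives $p=\Phi_m^*$ with $\prod(1-|\alpha_j|^2)\ge\rho^2$, whence
$$\sum_j|\alpha_j|^2\le2\log(1/\rho).\tag{2.2}$$

By (2.1), $|\Phi_j|_\kappa\le\kappa^ja_j$ and $|\Phi_j^*|_\kappa\le\kappa^jb_j$, where
$$a_0=b_0=1,\qquad a_{j+1}=a_j+|\alpha_j|b_j/\kappa,\qquad b_{j+1}=|\alpha_j|a_j+b_j/\kappa .$$
Induction shows that $b_j\le a_j$. The vectors $v_j=(a_j,\ b_j/\sqrt\kappa)^T$ obey
$$v_{j+1}=\begin{pmatrix}1&|\alpha_j|/\sqrt\kappa\\ |\alpha_j|/\sqrt\kappa&1/\kappa\end{pmatrix}v_j .$$
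This matrix has norm $1+\tau_j$, where $\tau_j\ge0$ and $\tau_j(\tau_j+1-1/\kappa)=|\alpha_j|^2/\kappa$. Hence $\tau_j\le|\alpha_j|$ and, if $\kappa>1$, also $\tau_j\le|\alpha_j|^2/(\kappa-1)$. By (2.2) and the Cauchy–Schwarz inequality,
$$b_m\le\|v_m\|/\|v_0\|\le\exp\sum_j\tau_j\le\Theta(\kappa,\rho).\qquad\square$$

## 3. The almost sublinear cycle–convergence of GMRES($m$)

We can now give an a priori counterpart of the inequality in [12, Section 4].

**Theorem 4 (almost sublinear cycle–convergence).** *Let $\operatorname{cond}(A)\le\kappa$. Suppose that a run of GMRES($m$) has $r_k\neq0$ and $\rho_{k+1}<\rho<\rho_k$.*

*(i) If $A=V\Lambda V^{-1}$ with $\Lambda$ diagonal and $\operatorname{cond}(V)=1+\varepsilon$, then*
$$\rho_k-\rho\le2\varepsilon\,\kappa^m\,\Theta(\kappa,\rho).$$

*(ii) If $\|A-N\|\le\nu\|A\|$ for a normal matrix $N$, then*
$$\rho_k-\rho\le2\big((1+\nu)^m-1\big)\kappa^m\,\Theta(\kappa,\rho).$$

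*Proof.* Scale $A$ so that $\|A^{-1}\|=1$ and $\|A\|\le\kappa$. Take $p$ from Lemma 3 with $r=r_k$. By (1.1),
$$\|r_k\|^2=\langle p(A)r_{k-1},r_k\rangle\le\|r_{k-1}\|\,\|p(A)^Hr_k\| .$$
For any normal $N$ we have $\|p(N)^Hr_k\|=\|p(N)r_k\|$. Therefore
$$\rho_k\le\frac{\|p(A)^Hr_k\|}{\|r_k\|}\le\rho+2\|p(A)-p(N)\| .$$
Part (ii) follows from $\|A^j-N^j\|\le((1+\nu)^j-1)\kappa^j$.

For (i), write $V=SQ$ with $Q$ unitary and, after scaling $V$, $I\le S\le(1+\varepsilon)I$. The matrix $N=S^{-1}AS=Q\Lambda Q^H$ is normal. With $E=S-(1+\varepsilon/2)I$,
$$p(N)-p(A)=S^{-1}\big(p(A)E-Ep(A)\big).$$
Since $\|E\|\le\varepsilon/2$, this difference has norm at most $\varepsilon|p|_\kappa$. $\square$

**Corollary 5 (the lower bound).** *If $\kappa\ge1$ and $f_{k+1}/f_k<\rho<f_k/f_{k-1}$, then*
$$\varepsilon_m(f,\kappa)\ge\min\Big\{\frac1m,\ \frac{f_k/f_{k-1}-\rho}{2e^2\,\kappa^m\,\Theta(\kappa,\rho)}\Big\}.$$

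*Proof.* Let $A$ be as in Definition 1, with $\varepsilon=\operatorname{cond}(V)-1\le1/m$. Then $\operatorname{cond}(A)\le\kappa'=(1+\varepsilon)^2\kappa$. Apply Theorem 4(i) with $\kappa'$, noting that $(\kappa')^m\le e^2\kappa^m$ and $\Theta(\kappa',\rho)\le\Theta(\kappa,\rho)$. $\square$

## 4. Prescribed cycle–convergence for almost normal matrices

We build a run backwards, starting from its last cycle. The next lemma places one cycle in front of a given run and identifies the loss of orthogonality that this causes.

**Lemma 6.** *Let $A$ be nonsingular, $r\ne0$, and*
$$F(\theta)=\langle A(A-\theta I)^{-1}r,r\rangle .$$
*Let $\theta_1,\dots,\theta_m$ be distinct nonzero numbers outside the spectrum of $A$, and let $g\in\mathbb C^m$ have no zero entries. Put $p(z)=\prod_j(1-z/\theta_j)$ and*
$$u_j=-\frac{F(\theta_j)}{\theta_j\,p'(\theta_j)\,g_j},\qquad Y=\frac{r\,u^T}{\|r\|^2},\qquad S=\begin{pmatrix}I&Y\\0&I\end{pmatrix},\tag{4.1}$$
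$$A'=S\big(A\oplus\operatorname{diag}(\theta_j)\big)S^{-1},\qquad r'=S\big(p(A)^{-1}r\oplus g\big).$$
*Then GMRES($A',m,r'$) produces $r\oplus0$, and the subsequent cycles reproduce the run for $A$ and $r$.*

*Proof.* We have $p(A')r'=r\oplus0$. The polynomials $h_j(z)=zp(z)/(z-\theta_j)$ form a basis of $\operatorname{span}\{z,\dots,z^m\}$, and
$$h_j(A')r'=S\big(A(A-\theta_jI)^{-1}r\ \oplus\ \theta_jp'(\theta_j)g_je_j\big).$$
The inner product of this vector with $r\oplus0$ is $F(\theta_j)+\theta_jp'(\theta_j)g_ju_j=0$. This is (1.1). The last assertion follows from $A'(x\oplus0)=Ax\oplus0$. $\square$

By (4.1), a root placed at a zero of $F$ costs no orthogonality. A root far from most of the others costs very little, because $p$ is steep there. The same steepness is known as a source of instability in polynomial preconditioning [3].

We use roots of both kinds. Each cycle receives a *ring* of roots near a circle, together with a few *outliers*. A slight modulation of the residual along one ring gives $F$ a ring of zeros with one point fewer, and these zeros serve the preceding cycle.

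**Lemma 7.** *Let $f$ be a curve with $f_q=0$. There are $m_*$ and $C$, depending only on $f$, with the following property. For $m\ge m_*$ and $K\ge(\log m)^{4^q}$, GMRES($m$) generates $f$ with a matrix $V\Lambda V^{-1}$ of order $qm$ whose eigenvalues lie in $1\le|z|\le K$, and*
$$\operatorname{cond}(V)\le1+CK^{q-m}.$$

*Proof.* All estimates are for $m\to\infty$ and are uniform in $K$, with constants depending only on $f$. Put
$$L=\log m,\qquad\delta_k=L^{-4^k}\ \ (0\le k\le q),\qquad n_k=m-q+k,\qquad\eta=K^{q-m},$$
$$R_q=1,\qquad R_k=R_{k+1}\,\delta_k^{-1/n_k}\quad(1\le k<q).$$
Then $R_k\to1$, $\delta_{k+1}=\delta_k^4$, $K\ge1/\delta_q$ and $m\eta=O(\delta_q)$. Choose disjoint sets of outliers $\mathcal O_k\subset\{Ke^{2\pi ij/q^2}:j\in\mathbb Z\}$ with $|\mathcal O_k|=q-k$, for $1\le k\le q$.

If $|t|^m\le1/2$ and $1\le l\le q$, then
$$1-|t|\ge\frac1{2m},\qquad\frac1{n_l}\sum_{\omega^{n_l}=1}\frac1{|1-t\omega|}=O(L).\tag{4.2}$$
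The second estimate holds because $|1-t\omega|\ge c\max\{1/m,|\arg(t\omega)|\}$.

For $k=q-1,\dots,0$ we construct $A_k=V_k\Lambda_kV_k^{-1}$ and $r_k=V_kd_k$ whose run has norms $f_k,\dots,f_q$. The *weight* of an eigenvalue is the squared modulus of the corresponding entry of $d_k$. We maintain the following properties, with numbers $\gamma_l=f_{l-1}^2-f_l^2+o(1)$.

**(a)** The eigenvalues of $A_k$ are, for each $l>k$, the points of $\mathcal O_l$ and the points of the $l$-th ring,
$$\lambda_{l,\omega}=R_l\,\omega\,\big(1+O(\delta_l/m)\big),\qquad\omega^{n_l}=1 .$$
They all lie in $1\le|z|\le K$.

**(b)** The weights on ring $k+1$ are $(\gamma_{k+1}/n_{k+1})(1-2\delta_k\operatorname{Re}\omega)$. On each ring $l>k+1$ they are $(\gamma_l/n_l)(1+O(L\delta_{k+1}))$. Each outlier has weight at most $\delta_q$.

**(c)** $\|V_k-I\|=O(\eta)$.

For $k=q-1$, take the diagonal matrix of $m$-th roots of unity, $V_k=I$, and the weights in (b) with $\gamma_q=f_{q-1}^2$. This run terminates in one cycle. Now suppose that $A_k$ and $r_k$ are given, with $k\ge1$, and let $F$ be their function from Lemma 6.

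*Step 1: the zeros of $F$.* Put $y=R_{k+1}/\theta$ and consider the annulus
$$\Omega=\{\theta:\ \delta_k/2\le|y|^{n_k}\le2\delta_k\}.$$
On $\Omega$ we have $|\theta|>1$, and both $|\theta|$ and $|y|$ tend to $1$. For $l>k$, the number $t_l=R_l/\theta$ satisfies $|t_l|^m\le1/2$. By (a) and (4.2),
$$\frac{\lambda_{l,\omega}}{\lambda_{l,\omega}-\theta}=-\frac{t_l\omega}{1-t_l\omega}\,\big(1+O(\delta_l)\big)=O(m).$$
In particular, $\Omega$ contains no eigenvalue of $A_k$. By (c), $F(\theta)$ differs by $O(m\eta)$ from the weighted sum of $\lambda/(\lambda-\theta)$ over the eigenvalues. The outliers contribute $O(\delta_q)$ to this sum.

Replace each $\lambda_{l,\omega}$ by $R_l\omega$, and replace the weights on the rings $l>k+1$ by $\gamma_l/n_l$. Each term changes by a factor $1+O(L\delta_{k+1})$, so by (4.2) the sum changes by $O(L^2\delta_{k+1})$.

The resulting sums are evaluated by geometric series. For $l>k+1$ we have $|t_l|\le R_{k+2}/R_{k+1}$, so ring $l$ contributes
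$$-\gamma_l\,\frac{t_l^{n_l}}{1-t_l^{n_l}}=O(\delta_{k+1}).$$
Ring $k+1$, which has $n_k+1$ points, gives the main term. Since $L^2\delta_{k+1}\le\delta_k^2$, we obtain
$$F(\theta)=-\gamma_{k+1}\,\frac{y^{n_k+1}-\delta_ky-\delta_ky^{n_k}}{1-y^{n_k+1}}+O(\delta_k^2),\qquad\theta\in\Omega .$$

Fix $\omega$ with $\omega^{n_k}=1$, and put $\theta=R_k\omega e^{s/n_k}$ for $|s|\le1/2$. Then $y^{n_k}=\delta_ke^{-s}$, so $\theta\in\Omega$ and
$$-\frac{1-y^{n_k+1}}{\gamma_{k+1}\delta_k\,y}\,F(\theta)=e^{-s}-1+O(\delta_k).$$
On this disk $|e^{-s}-1|\ge|s|/2$. Rouché's theorem therefore gives a zero with $s=O(\delta_k)$. We call the corresponding point $\lambda_{k,\omega}$. These $n_k$ zeros of $F$ are distinct and have the form required in (a).

*Step 2: the polynomial.* Let $p\in\mathcal P_m$ have as its roots these $n_k$ points and the $q-k$ points of $\mathcal O_k$. Let $\lambda$ belong to a ring $l>k$, and put $t=\lambda/R_k$, so that $|t|^{n_k}\le2\delta_k$. Then
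$$1-\frac{\lambda}{\lambda_{k,\omega}}=(1-t\bar\omega)\Big(1+O\Big(\frac{\delta_k}{m|1-t\bar\omega|}\Big)\Big).$$
We multiply over $\omega$ and use (4.2). The outlier factors of $p(\lambda)$ are $1+O(1/K)$, so
$$p(\lambda)=(1-t^{n_k})\big(1+O(L\delta_k)\big)=1+O(L\delta_k).\tag{4.3}$$

On $|z|=K$, the product of the ring factors of $p$ equals $(1-(z/R_k)^{n_k})(1+O(\delta_k))$. Moreover,
$$R_k^{n_k}\le(\delta_1\cdots\delta_{q-1})^{-1}\le\delta_q^{-1/3}.$$
Distinct outliers $z,z'$ satisfy $|1-z/z'|\ge c$. Hence, for each outlier $\lambda$ of $A_k$ and each $\theta\in\mathcal O_k$, the numbers $|p(\lambda)|$ and $|\theta p'(\theta)|$ are at least
$$c\,\delta_q^{1/3}K^{m-q+1}\ \ge\ 1.\tag{4.4}$$

*Step 3: the new cycle.* Apply Lemma 6 with the roots of $p$. Take $g_j=\delta_q^{1/2}$ on $\mathcal O_k$, and on the new ring take $g_j>0$ with
$$g_j^2=(\gamma_k/n_k)(1-2\delta_{k-1}\operatorname{Re}\omega),$$
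where $\gamma_k>0$ is still free.

On the ring, $u_j=0$. On $\mathcal O_k$ we have $F(\theta)=O(1)$, since $\lambda/(\lambda-\theta)=O(1)$ for every eigenvalue $\lambda$ of $A_k$. By (4.1) and (4.4),
$$\|Y\|=O\big(\delta_q^{-5/6}K^{q-m-1}\big)=O(\eta).$$
Thus $V_{k-1}=S(V_k\oplus I)$ satisfies (c). The vector $d_{k-1}=p(\Lambda_k)^{-1}d_k\oplus g$ satisfies (b), by (4.3) and (4.4). Finally,
$$\|r_{k-1}\|^2=\|V_kp(\Lambda_k)^{-1}d_k+Yg\|^2+(q-k)\delta_q+\gamma_k .$$
The first term is $f_k^2+o(1)$. It does not depend on $\gamma_k$, because the columns of $Y$ that belong to the ring vanish. We can therefore choose $\gamma_k=f_{k-1}^2-f_k^2+o(1)>0$ so that $\|r_{k-1}\|=f_{k-1}$ exactly.

This completes the induction, and $A_0$ is the required matrix. $\square$

Taking a matrix root narrows the annulus without changing the eigenvector condition number.

**Lemma 8.** *For integers $1\le\mu\le m$,*
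$$\varepsilon_m(f,\kappa)\le\varepsilon_{\lfloor m/\mu\rfloor}(f,\kappa^\mu).$$

*Proof.* Let $B=V\Lambda V^{-1}$, of order $n$ and with eigenvalues in $1\le|z|\le\kappa^\mu$, generate $f$ with restart parameter $\lfloor m/\mu\rfloor$. Put $M=V\Lambda^{1/\mu}V^{-1}$, with any choice of roots. Let $A=Z\otimes M$, where $Z$ is the diagonal matrix of $\mu$-th roots of unity. Then $A$ has eigenvector matrix $I\otimes V$ and eigenvalues in $1\le|z|\le\kappa$.

For $e=\mu^{-1/2}(1,\dots,1)^T$ we have $A^j(e\otimes r)=Z^je\otimes M^jr$. This vector equals $e\otimes B^{j/\mu}r$ if $\mu$ divides $j$, and is orthogonal to $e\otimes\mathbb C^n$ otherwise. By (1.1), GMRES($m$) for $A$ produces the residuals $e\otimes r_k$, where $r_k$ are the residuals for $B$. $\square$

The main result now follows.

**Theorem 9 (the least departure from normality).** *Let $f$ be a curve and $\kappa>1$. For all sufficiently large $m$,*
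$$\varepsilon_m(f,\kappa)\le(\log m)^C\kappa^{-m},$$
*where $C$ depends only on $q$. A matrix of order at most $(q+1)m$ achieves this bound. If $f$ is not sublinear, then also $\varepsilon_m(f,\kappa)\ge c\,\kappa^{-m}$ for all $m$, with $c=c(f,\kappa)>0$.*

*Proof.* The lower bound follows from Corollary 5 and $\Theta(\kappa,\rho)\le\rho^{-2/(\kappa-1)}$.

For the upper bound, append a zero to $f$ if necessary, increasing $q$ by one, so that $f_q=0$. Put
$$\mu=\Big\lceil\frac{4^q\log\log m}{\log\kappa}\Big\rceil,\qquad K=\kappa^\mu,\qquad m_0=\lfloor m/\mu\rfloor .$$
Then $m_0\to\infty$ and $(\log m_0)^{4^q}\le K\le\kappa(\log m)^{4^q}$. Lemmas 7 and 8 give a matrix of order $\mu qm_0\le qm$ with
$$\operatorname{cond}(V)-1=O(K^{q-m_0})=O(K^{q+1}\kappa^{-m}).\qquad\square$$

If the annulus may be wide, the restart parameter need not be large.

**Corollary 10 (any restart parameter).** *Let $f_q=0$. There is $C=C(f)$ such that $\varepsilon_m(f,\kappa)\le C\kappa^{-m/(q-1)}$ whenever $\kappa^m\ge C$. Consequently, for every $m\ge1$, every curve is generated by matrices with $\operatorname{cond}(V)$ arbitrarily close to one.*

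*Proof.* By Lemma 8 with $\mu=m$, it suffices to treat $m=1$ and $\kappa=T^{q-1}$ with $T$ large. Start with $A_{q-1}=1$ and $r_{q-1}=f_{q-1}$. For $k=q-1,\dots,1$, apply Lemma 6 with the root $\theta=T^{q-k}$.

Inductively $\|A_k\|/\theta=O(1/T)$, so $F(\theta)=O(1/T)$ and $p(A_k)^{-1}r_k=r_k+O(1/T)$. Since $\theta p'(\theta)=-1$, the vector $Yg=F(\theta)r_k/f_k^2$ does not depend on $g$. Hence $\|r_{k-1}\|=f_{k-1}$ for some $g>0$ with $g^2=f_{k-1}^2-f_k^2+O(1/T)$. It follows that $\|Y\|=O(1/T)$ at each step, which proves the bound. A curve with $f_q>0$ is handled by appending a zero. $\square$

In particular, for curves $(f_0,f_1,0)$ the logarithmic factor in (1.2) can be replaced by a constant. We do not know whether this is so for every curve.

## 5. Note on matrices of order $m+1$

When $n=m+1$, a cycle can be reversed by running GMRES with $A^H$. The idea is that of [12, 14]; we include a proof of the form we need.

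**Lemma 11.** *Let $A$ be nonsingular of order $m+1$, and let $\hat\rho=\rho(A^H,r_1)>0$. Then GMRES($A,m,r_0$) produces $r_1$ for some $r_0$ with $\|r_1\|/\|r_0\|=\hat\rho$.*

*Proof.* Let GMRES($A^H,m,r_1$) produce $\hat r$, and put $r_0=\hat r/\hat\rho^2$. Then $\|r_0\|=\|r_1\|/\hat\rho$. By (1.1) for $A^H$,
$$\langle s(A)r_0,r_1\rangle=s(0)\|r_1\|^2\qquad\text{whenever }\deg s\le m .$$
Thus no polynomial in $\mathcal P_m$ annihilates $r_0$, and so $Ar_0,\dots,A^mr_0$ are linearly independent. They span $r_1^\perp$. The GMRES residual is therefore the orthogonal projection of $r_0$ onto $\operatorname{span}\{r_1\}$, which is $r_1$. $\square$

We also recall an explicit formula for diagonal matrices; see [6]. Let $\Lambda$ have distinct nonzero diagonal entries $\lambda_0,\dots,\lambda_m$, and put $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. By Lagrange interpolation, the condition $p(0)=1$ reads $\sum\ell_ip(\lambda_i)=1$. The Cauchy–Schwarz inequality, with its case of equality, gives
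$$\rho(\Lambda,x)^{-2}=\rho(\bar\Lambda,x)^{-2}=\|x\|^2\sum_i\frac{|\ell_i|^2}{|x_i|^2}.\tag{5.1}$$
If some $x_i$ vanishes, then $\rho(\Lambda,x)=0$.

**Theorem 12 (almost unitary matrices).** *Let $f=(f_0,f_1,f_2)$ be a curve with $\rho_2=f_2/f_1<\rho_1=f_1/f_0$. Then*
$$\lim_{m\to\infty}\frac{\log\big(1/\varepsilon_m(f,1)\big)}{\sqrt m}=\sqrt{2\log(1/\rho_1)} .$$

*Proof.* Corollary 5, with $\rho\uparrow\rho_1$, shows that the upper limit is at most the stated value.

For the converse, fix $\rho\in(\rho_1,1)$ and define $\alpha>0$ by $(1-\alpha^2)^m=\rho^2$. Take all $\alpha_j=-\alpha$ in (2.1). Then $\Phi_m(1)=\Phi_m^*(1)=(1+\alpha)^m$, so one of the nodes in (S2) is $\lambda_0=1$. By (S2) and (5.1),
$$\sum_i|\ell_i|^2/w_i=\rho^{-2},\qquad w_0(1+\alpha)^{2m}\le\rho^2 .$$
It follows that $\sum|\ell_i|\le1/\rho$ and
$$|\ell_0|\le\frac{\sqrt{w_0}}{\rho}\le(1+\alpha)^{-m}=\exp\Big(-\sqrt{2m\log(1/\rho)}+O(1)\Big).\tag{5.2}$$
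Let $s=(|\ell_1|^{1/2},\dots,|\ell_m|^{1/2})^T$ and $\sigma=\|s\|^2$. Since $\sum\ell_i=1$, we have $1-|\ell_0|\le\sigma\le1/\rho$.

For $t,t'$ in a fixed interval $[t_-,t_+]\subset(0,\infty)$, put $h=|\ell_0|/t$, $h'=|\ell_0|/t'$, $\beta=(h'-h)/\sigma$, and
$$V=\begin{pmatrix}I&\beta s\\0&1\end{pmatrix},\qquad A=V\operatorname{diag}(\lambda_1,\dots,\lambda_m,\lambda_0)V^{-1},\qquad r_1=s\oplus h .$$
Then $\operatorname{cond}(V)=1+O(|\ell_0|)$, and
$$V^{-1}r_1=(1-\beta h)s\oplus h,\qquad V^Hr_1=s\oplus h' .$$
A similarity changes a reduction factor by at most the condition number of the transformation. Hence (5.1) gives, uniformly in $t,t'$,
$$\rho(A,r_1)^{-2}=\sigma(\sigma+t^2)+o(1),\qquad\rho(A^H,r_1)^{-2}=\sigma(\sigma+t'^2)+o(1).$$
Both left sides are continuous in $(t,t')$, because the Krylov matrices involved have full rank.

Suppose first that $\rho_2>0$. Choose $t_-$ with $\rho^{-1}(\rho^{-1}+t_-^2)<\rho_1^{-2}$, and take $t_+=2/\rho_2$. For large $m$, the function $\rho(A,r_1)^{-2}-\rho_2^{-2}$ is negative on the side $t=t_-$ of the square and positive on the side $t=t_+$. The same holds for $\rho(A^H,r_1)^{-2}-\rho_1^{-2}$ with respect to $t'$. By the Poincaré–Miranda theorem, the two functions have a common zero.

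If $\rho_2=0$, take $h=0$ instead, so that $\rho(A,r_1)=0$. With $t_+=2/\rho_1$, the intermediate value theorem gives $t'$ such that $\rho(A^H,r_1)=\rho_1$.

In either case Lemma 11 supplies $r_0$, and after scaling the run has norms $f_0,f_1,f_2$. Thus $\varepsilon_m(f,1)=O(|\ell_0|)$. Use (5.2) and let $\rho\downarrow\rho_1$. $\square$

The limit does not depend on $\rho_2$. On this scale, termination at the second cycle costs no more than any fixed speed-up. For longer curves and $\kappa=1$ the lower bound of Corollary 5 still applies, but we have not proved a matching upper bound.

Lemma 11 also yields a converse to the main theorem of [12].

**Theorem 13 (sublinearity characterizes normality).** *Let $A$ be nonsingular, with minimal polynomial of degree greater than $m$. If $A$ is not normal, then GMRES($m$) has $r_1\ne0$ and $r_2=0$ for some $r_0\in\mathbb C^n$. Hence the cycle–convergence is sublinear for all $r_0\in\mathbb C^n$ if and only if $A$ is normal.*

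*Proof.* Let $A$ be nonnormal. We first find a cyclic invariant subspace of dimension $m+1$ on which $A$ is not normal. If $A$ is diagonalizable, take two nonorthogonal eigenvectors belonging to different eigenvalues, and add eigenvectors for $m-1$ further eigenvalues. Otherwise the minimal polynomial has a divisor of degree $m+1$ with a multiple root. Take the Krylov subspace of a vector whose minimal polynomial is this divisor.

We may thus assume that $n=m+1$ and that $A$ is nonderogatory. Up to scaling, $A$ and $A^H$ have finitely many eigenvectors, denoted by $v_j$ and $w_i$ respectively. We have $\rho(A,r)=0$ exactly when $r$ lies in a proper invariant subspace of $A$, that is, when $r\perp w_i$ for some $i$. Likewise, $\rho(A^H,r)=0$ exactly when $r\perp v_j$ for some $j$.

Suppose that every $w_i$ is an eigenvector of $A$. The orthogonal complement of their span is then invariant under $A^H$ and contains no eigenvector of $A^H$, so it is zero. Then $A$ and $A^H$ have a common eigenbasis and commute, a contradiction.

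Hence some $w_i$ is parallel to no $v_j$, and the hyperplane $w_i^\perp$ contains a vector $r_1$ outside all the hyperplanes $v_j^\perp$. For this vector, $\rho(A,r_1)=0<\rho(A^H,r_1)$, and Lemma 11 gives the required $r_0$.

Sublinearity for normal matrices is the result of [12], or Theorem 4(i) with $\varepsilon=0$. $\square$
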